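# Maximizing ball covariance need not recover the central subspace

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Chen (2019) state that, under two conditions, the ball covariance between a response and a standardized projection of the predictors is maximized exactly at the central subspace. We show that this theorem is false. For all dimensions $1\le d<p$, we give a model with standard normal predictors and a binary response that satisfies both conditions, yet in which every maximizer is nearly orthogonal to one of the true directions. Their estimator of the central subspace is inconsistent in this model. We then give short proofs of two replacements. If the predictors have a density and finite second moments, their estimator converges to the set of population maximizers. If the predictors are nondegenerate and satisfy a moment-free form of their independence condition, a different ball covariance criterion identifies a central subspace of known dimension and estimates it consistently.

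*Keywords:* Ball covariance; Central subspace; Counterexample; Sufficient dimension reduction

## 1. Introduction

Sufficient dimension reduction looks for a few linear combinations of the predictors that retain all their information about a response (Li, 1991; Cook, 1998). One approach is to maximize a measure of dependence over projections. Sheng and Yin (2013, 2016) used distance covariance for this purpose. To accommodate heavy tails, Zhang and Chen (2019) used ball covariance (Pan et al., 2020) and called the method BCov-SDR. Their main theorem says that the population criterion is maximized exactly at the central subspace, and their consistency claim rests on it.

Dependence measures do not always order variables by the information they carry. Janson (2019, Remark 6.9) showed that projection can increase distance covariance. Ansari and Fuchs (2025) showed that noise can increase Chatterjee's rank correlation in discrete models. The closest work to ours is Liu and Ruan (2024), who proved that maximizing the Hilbert–Schmidt independence criterion can discard relevant features. Their examples also have a binary response, but there the criterion increases when a weak signal is removed. In ours it increases when signal is replaced by noise. We are not aware of an earlier counterexample for BCov-SDR.

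This paper began as an attempt to simplify the proof of the main theorem of Zhang and Chen (2019). **No such proof exists, because the theorem is false.** We give a short disproof with Gaussian predictors. The idea is that ball covariance draws its balls from the distribution of the data, so it rarely sees a signal located far out in a tail. Tilting the projection towards a noise variable moves that signal into the bulk, where the balls detect it.

We also prove two positive results. The first identifies the limit of BCov-SDR for predictors with a density and finite second moments. The second recovers the intended identification and consistency statements, under an independence condition, for a modified criterion.

Section 2 states the results, Section 3 gives an exact calculation that locates the error in the published argument, and Section 4 concludes. The proofs are in the Appendix.

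## 2. Method

### 2.1. Ball covariance

Let $U$ and $V$ be Euclidean random vectors with joint law $\theta$ and marginal laws $\mu$ and $\nu$. Take independent copies $(U',V')$ and $(U'',V'')$ of $(U,V)$, and form the closed balls

$$A=\{u:|u-U'|\le|U''-U'|\},\qquad C=\{v:|v-V'|\le|V''-V'|\}.$$

Ball covariance is the nonnegative number given by

$$\mathrm{BCov}^2(U,V)=E\big[\{\theta(A\times C)-\mu(A)\nu(C)\}^2\big].\tag{2.1}$$

It vanishes when $U$ and $V$ are independent. The sample version $\mathrm{BCov}_n$ is (2.1) evaluated at the empirical law of an i.i.d. sample, and it equals the six-fold sum used by Zhang and Chen (2019). The arguments of the integrating measure are transposed in their printed population formula; (2.1) is the quantity that their statistic estimates.

### 2.2. Sufficient dimension reduction

Let $\mathbf X\in\mathbb R^p$ be the predictor and $Y\in\mathbb R^q$ the response. The column space $S(\boldsymbol\beta)$ of a matrix $\boldsymbol\beta$ is a dimension-reduction subspace if $Y\perp\!\!\!\perp\mathbf X\mid\boldsymbol\beta^{\mathrm T}\mathbf X$. If the intersection of all such subspaces is again one, it is called the central subspace. We assume that it exists and has known dimension $d$ with $1\le d<p$, and we write $\mathbf B$ for a basis.

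Following Li et al. (2005), we compare subspaces by $\Delta_m(S_1,S_2)=\|P_{S_1}-P_{S_2}\|$, the operator norm of the difference of their orthogonal projections. The coordinate vectors of $\mathbb R^p$ are $e_1,\dots,e_p$.

### 2.3. Ball covariance based sufficient dimension reduction

Let $\boldsymbol\Sigma$ be the covariance matrix of $\mathbf X$ and $\widehat{\boldsymbol\Sigma}$ its sample version. BCov-SDR chooses $p\times d$ matrices

$$\boldsymbol\eta\in\arg\max\{\mathrm{BCov}(\boldsymbol\beta^{\mathrm T}\mathbf X,Y):\boldsymbol\beta^{\mathrm T}\boldsymbol\Sigma\boldsymbol\beta=\mathbf I_d\},\tag{2.2}$$

$$\boldsymbol\eta_n\in\arg\max\{\mathrm{BCov}_n(\boldsymbol\beta^{\mathrm T}\mathbf X,Y):\boldsymbol\beta^{\mathrm T}\widehat{\boldsymbol\Sigma}\boldsymbol\beta=\mathbf I_d\}.\tag{2.3}$$

With $\mathbf B^{\mathrm T}\boldsymbol\Sigma\mathbf B=\mathbf I_d$, Zhang and Chen (2019) impose two conditions.

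**(1)** For each partition $(B_1,B_2)$ of the columns of $\mathbf B$ into nonempty blocks, $\mathrm{BCov}(B_i^{\mathrm T}\mathbf X,Y)<\mathrm{BCov}(\mathbf B^{\mathrm T}\mathbf X,Y)$ for $i=1,2$.

**(2)** $P^{\mathrm T}\mathbf X\perp\!\!\!\perp(\mathbf I_p-P)^{\mathrm T}\mathbf X$, where $P=\mathbf B\mathbf B^{\mathrm T}\boldsymbol\Sigma$.

Their Theorem 1 asserts that these conditions imply

$$\mathrm{BCov}(\boldsymbol\beta^{\mathrm T}\mathbf X,Y)<\mathrm{BCov}(\mathbf B^{\mathrm T}\mathbf X,Y)\quad\text{whenever }\boldsymbol\beta^{\mathrm T}\boldsymbol\Sigma\boldsymbol\beta=\mathbf I_d\text{ and }S(\boldsymbol\beta)\ne S(\mathbf B).\tag{2.4}$$

Their Theorem 2 asserts that $\boldsymbol\eta_n\to\boldsymbol\eta$ in probability, and they conclude that the central subspace is estimated consistently.

For a threshold $T>1$, consider the model

$$\mathbf X\sim N(\mathbf 0,\mathbf I_p),\qquad Y\in\{-1,1\},\qquad E(Y\mid\mathbf X)=g(\mathbf X):=I(|X_1|>T)\prod_{j=1}^d\operatorname{sign}(X_j).\tag{2.5}$$

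When $d=1$ this is a single-index model with a monotone link: $Y=\operatorname{sign}(X_1)$ if $|X_1|>T$, and otherwise $Y$ is a fair coin. Put

$$\mathbf B=(e_1,\dots,e_d),\qquad\boldsymbol\beta_T=\big(T^{-1}e_1+\sqrt{1-T^{-2}}\,e_p,\ e_2,\dots,e_d\big).$$

**Theorem 1.** *Fix $1\le d<p$ and assume model (2.5).*

*(a) The central subspace exists and equals $S(\mathbf B)$, and Conditions (1) and (2) hold for $\mathbf B$.*

*(b) There are constants $T_0>K>0$, depending only on $d$ and $p$, with the following property. For $T\ge T_0$ we have $\mathrm{BCov}(\boldsymbol\beta_T^{\mathrm T}\mathbf X,Y)>0$, and every $\boldsymbol\beta$ with $\boldsymbol\beta^{\mathrm T}\boldsymbol\beta=\mathbf I_d$ satisfies*

$$|\boldsymbol\beta^{\mathrm T}e_1|\;\mathrm{BCov}^2(\boldsymbol\beta^{\mathrm T}\mathbf X,Y)\le\frac KT\,\mathrm{BCov}^2(\boldsymbol\beta_T^{\mathrm T}\mathbf X,Y).\tag{2.6}$$

Taking $\boldsymbol\beta=\mathbf B$ in (2.6) shows that $\boldsymbol\beta_T$ violates (2.4), by a factor that grows without bound in $T$. Taking $\boldsymbol\beta=\boldsymbol\eta$ shows that every maximizer satisfies $|\boldsymbol\eta^{\mathrm T}e_1|\le K/T$, although $e_1$ lies in the central subspace.

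**Remark 1** (*On Condition (1)*). For $d\ge2$ we verify Condition (1) as stated, for the basis $\mathbf B$ in (2.4). For $d=1$, a case that Zhang and Chen (2019) include through their Model (C), the basis is unique up to sign. Requiring Condition (1) for every basis would therefore not save their theorem.

The next result describes what the estimator does converge to. It uses neither condition.

**Theorem 2.** *Suppose that $\mathbf X$ has a Lebesgue density and finite second moments. Then the set $\mathcal M$ of solutions of (2.2) is nonempty and compact. For any solutions $\boldsymbol\eta_n$ of (2.3), $\operatorname{dist}(\boldsymbol\eta_n,\mathcal M)\to0$ almost surely.*

**Corollary 1.** *In model (2.5) with $T\ge T_0$, almost surely*

$$\liminf_{n\to\infty}\Delta_m\{S(\boldsymbol\eta_n),S(\mathbf B)\}\ge\sqrt{1-K^2/T^2}>0.$$

Thus BCov-SDR can be inconsistent, with an error arbitrarily close to the largest possible value of $\Delta_m$, which is one.

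**Remark 2** (*On convergence to a single maximizer*). The set $\mathcal M$ cannot be replaced by an arbitrary solution $\boldsymbol\eta$, even at the level of subspaces. In (2.5) with $d=1$ and $T\ge T_0$, every maximizer has $0<|\boldsymbol\eta^{\mathrm T}e_1|<1$, since $\boldsymbol\eta^{\mathrm T}e_1=0$ makes $\boldsymbol\eta^{\mathrm T}\mathbf X$ independent of $Y$. Changing the signs of its last $p-1$ coordinates gives a maximizer that spans a different line. No sequence converges to both.

### 2.4. A modified criterion

Condition (2) makes the discarded predictors independent of the retained predictors and the response jointly. This suggests minimizing their dependence. We use the following form of the condition.

**(2′)** The law of $\mathbf X$ is not concentrated on an affine hyperplane, and $\mathbf B^{\mathrm T}\mathbf X\perp\!\!\!\perp\boldsymbol\Gamma^{\mathrm T}\mathbf X$ for some $p\times(p-d)$ matrix $\boldsymbol\Gamma$ of full column rank.

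If $\boldsymbol\Sigma$ exists and is nonsingular, Condition (2) implies (2′): take for $\boldsymbol\Gamma$ a basis of the range of $\mathbf I_p-P$.

Let $G\in\mathbb R^{d+q}$ and $H\in\mathbb R^{p-d}$ be standard normal vectors, independent of each other and of $(\mathbf X,Y)$. On the compact set $\Theta=\{(\boldsymbol\beta,\boldsymbol\gamma):\boldsymbol\beta^{\mathrm T}\boldsymbol\beta=\mathbf I_d,\ \boldsymbol\gamma^{\mathrm T}\boldsymbol\gamma=\mathbf I_{p-d}\}$, where both matrices have $p$ rows, define

$$L(\boldsymbol\beta,\boldsymbol\gamma)=\mathrm{BCov}^2\big((\boldsymbol\beta^{\mathrm T}\mathbf X,Y)+G,\ \boldsymbol\gamma^{\mathrm T}\mathbf X+H\big).$$

The sample version $L_n$ is computed after attaching an independently simulated copy of $(G,H)$ to each observation.

**Theorem 3.** *Suppose that the central subspace $S(\mathbf B)$ exists, has dimension $d$, and satisfies Condition (2′).*

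*(a) For $\boldsymbol\beta^{\mathrm T}\boldsymbol\beta=\mathbf I_d$, the value $\min_{\boldsymbol\gamma}L(\boldsymbol\beta,\boldsymbol\gamma)$ is zero if $S(\boldsymbol\beta)=S(\mathbf B)$ and positive otherwise.*

*(b) If $(\boldsymbol\beta_n,\boldsymbol\gamma_n)$ minimizes $L_n$ over $\Theta$, then $\Delta_m\{S(\boldsymbol\beta_n),S(\mathbf B)\}\to0$ almost surely.*

Theorem 3 needs no moments, no density and no Condition (1). Its ingredients are familiar. The conditional independence argument is standard (Cook, 1998), as is Gaussian smoothing. Minimizing dependence between projections is the principle of independent component analysis (e.g., Matteson and Tsay, 2017), and Yu and Huo (2019) use it to remove redundant directions. Fukumizu et al. (2009) identify the central subspace by minimizing a kernel measure of conditional dependence.

## 3. Numerical example

The published proof of (2.4) depends on Lemma 1 of Zhang and Chen (2019), which claims that

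$$\mathrm{BCov}^2(W_1+W_2,V_1+V_2)<\mathrm{BCov}^2(W_1,V_1)+\mathrm{BCov}^2(W_2,V_2)\tag{3.1}$$

whenever $(W_1,V_1)\perp\!\!\!\perp(W_2,V_2)$. Distance covariance has a subadditivity property of this kind (Székely and Rizzo, 2009). For ball covariance, even the weak form of (3.1) fails.

Let $W_1$ take the values $-2,0,2$ with probabilities $1/8,3/4,1/8$, and let $Y\in\{-1,1\}$ satisfy $E(Y\mid W_1)=W_1/2$. Let $W_2$ be an independent uniform sign, and put $V_1=Y$ and $V_2=0$. For $U=W_1$ or $U=W_1+W_2$, Lemma 1 of our Appendix and the symmetry $(U,Y)\mapsto(-U,-Y)$ give

$$\mathrm{BCov}^2(U,Y)=\tfrac12\sum_{u,u'}w(u)w(u')\,m(u,u')^2.$$

Here $w(u)=P(U=u,Y=1)$ and $m(u,u')=E\{Y\,I(|U-u|\le|u'-u|)\}$.

For $U=W_1$, we have $w(0)=3/8$ and $w(2)=1/8$. At these two values of $u'$, $m(0,u')=0$ and $m(2,u')=1/8$. Hence $\mathrm{BCov}^2(W_1,Y)=64\cdot2^{-17}$. The terms for $U=W_1+W_2$ are listed in Table 1.

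**Table 1.** Terms of the ball covariance of $W_1+W_2$ and $Y$.

| $u$ | $16w(u)$ | $16m(u,-1)$ | $16m(u,1)$ | $16m(u,3)$ |
|---|---|---|---|---|
| $-1$ | 3 | $-1$ | $-1$ | 0 |
| $1$ | 4 | 1 | 1 | 1 |
| $3$ | 1 | 1 | 2 | 1 |

They give $\mathrm{BCov}^2(W_1+W_2,Y)=(21+32+20)\,2^{-17}=73\cdot2^{-17}$. Since $\mathrm{BCov}(W_2,V_2)=0$, this contradicts (3.1).

## 4. Conclusion

Conditions (1) and (2) do not ensure that maximizing ball covariance recovers the central subspace, even for Gaussian predictors. The signal in our counterexample is confined to a rare event, so the example does not conflict with the favorable simulations of Zhang and Chen (2019). Finding useful classes of models in which (2.4) holds remains open here, as does extending Theorem 2 to predictors without a density. The criterion of Theorem 3 is consistent under Condition (2′), but it is a different method, and we make no claim about its efficiency or the cost of computing a global minimizer.

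## Appendix

**Lemma 1.** *Let $Y\in\{-1,1\}$ have mean zero, and put $m(D)=E\{Y\,I(U\in D)\}$ for Borel sets $D$. With $A$ as in (2.1),*

$$\mathrm{BCov}^2(U,Y)=\tfrac14E\{I(Y'=Y'')\,m(A)^2\}.$$

**Proof.** If $Y'\ne Y''$, the ball $C$ contains both values of $Y$, and the integrand of (2.1) vanishes. If $Y'=Y''$, then $I(Y\in C)=(1+Y'Y)/2$, so $\theta(A\times C)-\mu(A)\nu(C)=Y'm(A)/2$. □

### Proof of Theorem 1

**Part (a).** Clearly $S(\mathbf B)$ is a dimension-reduction subspace. Let $S$ be any other, and let $v\perp S$. Then $g$ is almost everywhere a function of the projection onto $S$. So, for each $t$, $g(x+tv)=g(x)$ for almost every $x$.

The function $g$ jumps across an open piece of each of the hyperplanes $x_1=T,\ x_2=0,\dots,x_d=0$. If $v_j\neq0$ for some $j\le d$, a small shift by $tv$ carries an open set across the corresponding jump, which is a contradiction. Hence $S\supseteq S(\mathbf B)$, and $S(\mathbf B)$ is the central subspace.

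Condition (2) holds because the coordinates of $\mathbf X$ are independent. Since $g$ is odd in each of $x_1,\dots,x_d$, the binary variable $Y$ has conditional mean zero given any proper subvector of $(X_1,\dots,X_d)$. It is therefore independent of that subvector, and their ball covariance is zero.

For $U=\mathbf B^{\mathrm T}\mathbf X$, with positive probability $A$ has positive radius and lies in $\{u_1>T,u_2>0,\dots,u_d>0\}$. On this event $Y'=Y''=1$ and $m(A)=\mu(A)>0$. Lemma 1 gives $\mathrm{BCov}(\mathbf B^{\mathrm T}\mathbf X,Y)>0$, which proves Condition (1).

**Part (b).** Let $\varepsilon=P(|X_1|>T)$ and $U=\boldsymbol\beta^{\mathrm T}\mathbf X$, where $\boldsymbol\beta^{\mathrm T}\boldsymbol\beta=\mathbf I_d$. Then $U\sim N(\mathbf 0,\mathbf I_d)$, so the law of the ball $A$ depends on neither $\boldsymbol\beta$ nor $T$. For every Borel set $D$,

$$|m(D)|=|E\{g(\mathbf X)I(U\in D)\}|\le\varepsilon\,P(U\in D\mid|X_1|>T)\le\varepsilon.\tag{A.1}$$

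*Upper bound.* Put $\rho=|\boldsymbol\beta^{\mathrm T}e_1|$ and $W=\mathbf X-X_1e_1$, which is independent of $X_1$. If $|X_1|>T$, then $|U|\ge\rho T-|W|$. Every point of $A$ has norm at most $R=|U'|+|U''-U'|$. Lemma 1 and (A.1) therefore give

$$\mathrm{BCov}^2(U,Y)\le\frac\varepsilon4\,E|m(A)|\le\frac{\varepsilon^2}4\,P(R+|W|\ge\rho T).$$

Since $E(R+|W|)\le\sqrt d+\sqrt{2d}+\sqrt p\le4\sqrt p$, Markov's inequality yields

$$\rho\,\mathrm{BCov}^2(\boldsymbol\beta^{\mathrm T}\mathbf X,Y)\le\varepsilon^2\sqrt p/T.\tag{A.2}$$

*Lower bound.* Take $\boldsymbol\beta=\boldsymbol\beta_T$, so that $U=(X_1/T+\sqrt{1-T^{-2}}X_p,X_2,\dots,X_d)$, and let $T\to\infty$. Conditionally on $|X_1|>T$, the sign of $X_1$ is uniform and $|X_1|/T\to1$ in probability. Thus $(\operatorname{sign}X_1,U)$ converges in conditional law to $\big(s,(s+X_p,X_2,\dots,X_d)\big)$, where $s$ is an independent uniform sign.

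Spheres and coordinate hyperplanes are null sets for the limiting law of $U$. Hence, for every fixed ball $D$,

$$\frac{m(D)}\varepsilon\to m_\infty(D):=\int_D\frac{\phi(u_1-1)-\phi(u_1+1)}2\prod_{j=2}^d\operatorname{sign}(u_j)\phi(u_j)\,du,$$

where $\phi$ is the standard normal density. The integrand is positive on the open positive orthant. With positive probability, $A$ has positive radius and lies in that orthant. So $a:=E\{m_\infty(A)^2\}/16$ is positive.

Now $P(Y'=Y''\mid\mathbf X',\mathbf X'')=\{1+g(\mathbf X')g(\mathbf X'')\}/2$ and $E|g(\mathbf X')g(\mathbf X'')|=\varepsilon^2\to0$. By Lemma 1, (A.1) and bounded convergence,

$$\varepsilon^{-2}\,\mathrm{BCov}^2(\boldsymbol\beta_T^{\mathrm T}\mathbf X,Y)=\tfrac18E\big[\{m(A)/\varepsilon\}^2\big]+O(\varepsilon^2)\to2a.$$

Consequently $\mathrm{BCov}^2(\boldsymbol\beta_T^{\mathrm T}\mathbf X,Y)\ge a\varepsilon^2$ for all large $T$. Together with (A.2), this proves (2.6) with $K=\sqrt p/a$. □

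The remaining proofs use one classical result. For fixed $k$, let $\mathcal C$ consist of all Boolean combinations of eight sets $\{x\in\mathbb R^k:f(x)\ge0\}$, where each $f$ is a polynomial of degree at most two. This is a Vapnik–Chervonenkis class. For every law $Q$ with empirical laws $Q_n$, it satisfies $\sup_{D\in\mathcal C}|Q_n(D)-Q(D)|\to0$ almost surely (Vapnik and Chervonenkis, 1971; van der Vaart and Wellner, 1996, Sections 2.4 and 2.6). The usual measurability requirement holds because $\mathcal C$ is Borel parametrized by finitely many real coefficients.

**Lemma 2.** *Let $\xi$ be a random vector in $\mathbb R^k$, and let $M$ and $N$ range over all matrices of fixed sizes with $k$ columns.*

*(a) $\sup_{M,N}|\mathrm{BCov}_n^2(M\xi,N\xi)-\mathrm{BCov}^2(M\xi,N\xi)|\to0$ almost surely.*

*(b) If $M_0\xi$ has a density, then $M\mapsto\mathrm{BCov}^2(M\xi,N_0\xi)$ is continuous at $M_0$ for each $N_0$. If $N_0\xi$ also has a density, continuity holds jointly at $(M_0,N_0)$.*

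**Proof.** We use the six-point representation of Pan et al. (2020). For points $x_1,\dots,x_6\in\mathbb R^k$, put

$$\delta_l^M=I\{|M(x_l-x_1)|^2\le|M(x_2-x_1)|^2\},\qquad h=\tfrac14(\delta_3^M-\delta_4^M)(\delta_3^N-\delta_4^N)(\delta_5^M-\delta_6^M)(\delta_5^N-\delta_6^N).$$

Let $Q$ be the law of $\xi$. Integrating $(\delta_3^M-\delta_4^M)(\delta_3^N-\delta_4^N)$ over $x_3$ and $x_4$ gives twice the covariance of the two ball indicators. Hence $\mathrm{BCov}^2=\int h\,dQ^{\otimes6}$, and likewise $\mathrm{BCov}_n^2=\int h\,dQ_n^{\otimes6}$.

With any five arguments fixed, $h$ has the form $(I_{D_+}-I_{D_-})/4$ with $D_\pm\in\mathcal C$. Replacing $Q$ by $Q_n$ in one coordinate at a time gives

$$|\mathrm{BCov}_n^2-\mathrm{BCov}^2|\le3\sup_{D\in\mathcal C}|Q_n(D)-Q(D)|$$

for all $M$ and $N$. This proves (a).

If $M_0\xi$ has a density, ties in the inequalities defining $\delta_3^{M_0},\dots,\delta_6^{M_0}$ have probability zero. These indicators are then almost surely constant for $M$ near $M_0$. The same reasoning applies to $N_0$, and bounded convergence gives (b). □

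### Proof of Theorem 2

Write $F(\boldsymbol\beta)=\mathrm{BCov}^2(\boldsymbol\beta^{\mathrm T}\mathbf X,Y)$ and $F_n$ for its sample version. By Lemma 2 with $\xi=(\mathbf X,Y)$, $F$ is continuous at every matrix of rank $d$, and $F_n\to F$ uniformly almost surely. The matrix $\boldsymbol\Sigma$ is nonsingular, so the feasible set in (2.2) is compact. Thus $\mathcal M$ is nonempty and compact.

Work on the almost sure event where $F_n\to F$ uniformly and $\widehat{\boldsymbol\Sigma}\to\boldsymbol\Sigma$. The sequence $\boldsymbol\eta_n$ is bounded, and each limit point $\boldsymbol\eta^*$ is feasible for (2.2). Fix $\boldsymbol\eta\in\mathcal M$. The matrices $\tilde{\boldsymbol\eta}_n=\boldsymbol\eta(\boldsymbol\eta^{\mathrm T}\widehat{\boldsymbol\Sigma}\boldsymbol\eta)^{-1/2}$ are feasible for (2.3) and tend to $\boldsymbol\eta$. Passing to the limit along a subsequence in $F_n(\boldsymbol\eta_n)\ge F_n(\tilde{\boldsymbol\eta}_n)$ gives $F(\boldsymbol\eta^*)\ge F(\boldsymbol\eta)$. Hence every limit point lies in $\mathcal M$. □

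### Proof of Corollary 1

By (2.6), each $\boldsymbol\eta\in\mathcal M$ has $|\boldsymbol\eta^{\mathrm T}e_1|\le K/T$. Therefore

$$\Delta_m\{S(\boldsymbol\eta),S(\mathbf B)\}\ge|e_1-\boldsymbol\eta\boldsymbol\eta^{\mathrm T}e_1|\ge\sqrt{1-K^2/T^2}.$$

Now apply Theorem 2 and the continuity of $P_{S(\boldsymbol\beta)}$ at matrices of rank $d$. □

### Proof of Theorem 3

**Part (a).** Put $U=(\boldsymbol\beta^{\mathrm T}\mathbf X,Y)+G$ and $V=\boldsymbol\gamma^{\mathrm T}\mathbf X+H$. Their joint and marginal densities are Gaussian convolutions, so they are positive and continuous. By Lemma 2 with $\xi=(\mathbf X,Y,G,H)$, $L$ is continuous on $\Theta$, and $L_n\to L$ uniformly almost surely. In particular, the minimum over $\boldsymbol\gamma$ is attained.

Since $Y$ depends on $\mathbf X$ only through $\mathbf B^{\mathrm T}\mathbf X$, Condition (2′) gives $(\mathbf B^{\mathrm T}\mathbf X,Y)\perp\!\!\!\perp\boldsymbol\Gamma^{\mathrm T}\mathbf X$. We may take $\boldsymbol\Gamma$ to have orthonormal columns. Then $L(\boldsymbol\beta,\boldsymbol\Gamma)=0$ whenever $S(\boldsymbol\beta)=S(\mathbf B)$.

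Conversely, suppose that $L(\boldsymbol\beta,\boldsymbol\gamma)=0$. The integrand in (2.1) is a continuous function of $(U',V',U'',V'')$, whose law has full support. So $\theta(A\times C)=\mu(A)\nu(C)$ for all pairs of balls. Dividing by volumes and shrinking the balls shows that the joint density factorizes, that is, $U\perp\!\!\!\perp V$. Cancelling the nonvanishing Gaussian factors from the characteristic functions gives

$$(\boldsymbol\beta^{\mathrm T}\mathbf X,Y)\perp\!\!\!\perp\boldsymbol\gamma^{\mathrm T}\mathbf X.\tag{A.3}$$

If $v\in S(\boldsymbol\beta)\cap S(\boldsymbol\gamma)$, then $v^{\mathrm T}\mathbf X$ is independent of itself and hence constant. Condition (2′) forces $v=0$. Thus the square matrix $(\boldsymbol\beta,\boldsymbol\gamma)$ is invertible, and (A.3) implies $Y\perp\!\!\!\perp\mathbf X\mid\boldsymbol\beta^{\mathrm T}\mathbf X$. Therefore $S(\boldsymbol\beta)\supseteq S(\mathbf B)$, and equality holds because both spaces have dimension $d$.

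**Part (b).** Since $\min_\Theta L=0$, we have $L(\boldsymbol\beta_n,\boldsymbol\gamma_n)\le2\sup_\Theta|L_n-L|\to0$ almost surely. By continuity, every limit point of $(\boldsymbol\beta_n,\boldsymbol\gamma_n)$ is a zero of $L$. By part (a), its first component spans $S(\mathbf B)$. The compactness of $\Theta$ completes the proof. □
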